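\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\DU}{\mathcal{D}_{\mathrm{U}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Nul}{\mathsf{O}}
\newcommand{\eps}{\varepsilon}

\title{Choosing the Noise in Discrete Diffusion Models:\\
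Uniform Noise Is Instance-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noising process of a discrete diffusion model is a design choice, and it has been unclear which choice suits which data. We study this question for the standard samplers that update all coordinates independently, with error measured by the Kullback--Leibler divergence between path measures. We prove that uniform noise is optimal for every target at once. Take any noising process that treats tokens symmetrically and is indexed by a log signal-to-noise ratio. If it has error $\eps$ on a grid of spacing $h$ and on the half-step shift of that grid, then uniform noise has error $\eps$ on the same target with spacing $\Omega(h/\kappa)$. Here $\kappa=1$ for masking, remasking and their hybrids with uniform noise. In general, including for Gaussian noise, $\kappa$ is the vocabulary size $S$, and this is sharp up to logarithmic factors. The advantage can be exponential: on one binary target in dimension $d$, uniform noise needs polylogarithmically many steps, while masking and Gaussian noise need polynomially many under every schedule. We also show that the effective total correlation gives a lower bound for all these processes, on every target. For large vocabularies, we give a single noising process that converges in $d^{1-\Omega(1)}$ steps whenever any process in the class does.
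\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A discrete diffusion model corrupts each token of a sequence independently and learns to undo the corruption \citep{austin,campbell,lou}. Its appeal is that one network evaluation can update many tokens. The price is that tokens updated together are drawn independently, so the number of steps is governed by how much dependence the reverse process must create at the same moment.

That amount depends on the noise. Masking and uniform resampling are the two most common choices. Hybrids of the two, remasking, Gaussian noise on one-hot vectors and shrinking candidate lists have also been proposed, and experiments show that the choice matters \citep{lou,rutte,song}. \citet{dhwa} close their study of masking and uniform diffusion by asking which noising mechanisms fit which classes of targets. One would expect the answer to depend on the class. We therefore ask:
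\begin{center}
\emph{Is there one noising process that is as fast as every other, on every target?}
\end{center}

\subsection{Sampling efficiency and the choice of noise}

Existing guarantees treat one process at a time. For masking, the error has an exact information-theoretic description \citep{ccl,lavenant,wainwrighta}. \citet{dhwa} bound the number of steps by $\widetilde O(\cD/\eps)$, where $\cD$ is their \emph{effective total correlation}. For uniform noise they prove that $\tau$-leaping needs a nearly linear number of steps in path divergence, unless the target is close to uniform. That barrier belongs to the sampler: with exact one-coordinate transitions, uniform diffusion adapts to the dual total correlation \citep{dhwb,chenwang,wainwrightb} and to the total correlation \citep{wainwrightb}. Bounds by the dual total correlation also hold for remasking \citep{dhwb} and Gaussian noise \citep{chenwang}. A shared upper bound, however, does not say how two processes compare on a given target.

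Direct comparisons have been made on particular families. \citet{chenwang} show that random empirical measures take $\widetilde\Theta(\sqrt d)$ approximate score queries under uniform or Gaussian noise, and $\widetilde\Omega(d)$ under masking. Their result covers arbitrary oracle algorithms; it neither implies nor follows from ours. \citet{wainwrightb} characterizes the error of each product-reference process by an interaction growth complexity, and finds ensembles on which changing the reference measure changes it by a factor of order $\sqrt d$. We know of no earlier result that, for all targets, bounds the complexity of one noise by the sampling error of a different noise.

\subsection{Our contributions}

\begin{itemize}
\item \textbf{Instance optimality of uniform noise.} A quantity $\DU(q)$ determines the error of uniform diffusion on a target $q$. We prove that $\DU(q)$ also bounds from below the error of every token-symmetric process run on a log signal-to-noise clock (Theorem~\ref{thm:main}). The loss is an absolute constant if a position holds a single token or a special symbol, and $O(S)$ in general. Nothing is assumed about $q$.

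\item \textbf{A converse for the effective total correlation.} We show that $\cD^2/(d\log(dS))\lesssim\DU\lesssim\cD$ (Theorem~\ref{thm:etc}). Thus $\cD$, which was introduced as an upper bound for masking, limits every process in the class.

\item \textbf{Exponential separations.} On one binary target, uniform noise needs $O(\log^2d)$ steps at constant accuracy. Under every schedule, masking needs $\Omega(\sqrt d)$ steps and Gaussian noise needs $\widetilde\Omega(d^{3/8})$ (Theorem~\ref{thm:sep}).

\item \textbf{Large vocabularies.} The factor $S$ is necessary up to logarithms (Theorem~\ref{thm:list}). Still, masking the bit planes of a random binary encoding gives a polynomially sublinear step count whenever any process in the class does, with only logarithmic dependence on $S$ (Theorem~\ref{thm:planes}).
\end{itemize}

The proofs borrow two ideas from information theory. One is the area theorem of coding theory \citep{measson}. The other is the description of the less-noisy order by concavity and by quadratic forms \citep{vandijk,makur}. The main theorem also resembles the extremal role of symmetric and erasure channels in information combining \citep{land,sutskover}. The new step is a comparison between two whole families of channels, neither of which dominates the other.

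\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Noise & Steps & Lower bound for each target\\
\midrule
\citet{dhwa} & masking & $\cD/\eps$ & --\\
\citet{dhwb} & uniform, remasking & $\mathsf{DTC}/\eps$ & --\\
\citet{chenwang} & uniform, Gaussian & $\mathsf{DTC}/\eps$ & --\\
\citet{wainwrightb} & product reference & $\mathsf{IGC}/\eps$ & same noise, fine grids\\
This work, Theorem~\ref{thm:main} & uniform & $\DU/\eps$ & every admissible noise\\
\bottomrule
\end{tabular}
\caption{Adaptive guarantees for factorized samplers, without logarithmic factors. $\mathsf{DTC}$ is the dual total correlation and $\mathsf{IGC}$ the aggregate interaction growth complexity.}
\end{table}

\subsection{Notation}

Throughout, $d,S\ge2$ and $X=(X^1,\dots,X^d)\sim q$ takes values in $[S]^d$. We write $X^A$ for the coordinates in $A\subseteq[d]$ and $X^{-i}$ for all coordinates but the $i$-th. A single input token is denoted by $\xi$. Entropy and mutual information are $\cH$ and $\mi$, in nats. The conditional total correlation $\TC(Y'\mid Y)$ is the expected KL divergence from $\Law(Y'\mid Y)$ to the product of its marginals. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $C$ and $c$ refer to absolute constants unless stated otherwise. For $u\in[-\infty,\infty]$, $\beta\in(0,1]$ and $\eps\in(0,1/2]$, put
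\[
\alpha_u=\frac1{1+e^{-u}},\qquad \beta_u=1-\alpha_u,\qquad
\varrho(\beta)=\beta\log\frac{eS}{\beta},\qquad L_\eps=\log\frac{d\log(eS)}{\eps}.
\]

\section{Preliminaries}

\subsection{Noising processes}

A \emph{noising process} $P$ turns a token $\xi$ into a Markov process $(Y_u)_{u\in\mathbb R}$ with standard Borel state spaces. Larger $u$ means less noise: $\xi\to Y_v\to Y_u$ is a Markov chain for $u<v$. We set $Y_\infty=\xi$, let $Y_{-\infty}$ be constant, and write $P_u$ for the channel from $\xi$ to $Y_u$. The same process acts independently on each coordinate of $X$, and $Y_u$ also denotes the resulting vector. The main examples are these.
\begin{itemize}
\item \textbf{Uniform noise} $U$. The channel $U_u$ keeps $\xi$ with probability $\alpha_u$ and otherwise draws a uniform token. Its output is denoted by $Z_u$.
\item \textbf{Masking.} The token is kept with probability $\alpha_u$ and otherwise replaced by $\mathrm{MASK}$.
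\item \textbf{Gaussian noise.} $Y_u$ is the one-hot vector of $\xi$ plus a Brownian motion in $\mathbb R^S$ at time $e^{-u}$.
\item \textbf{List noise.} $Y_u$ is a set that contains $\xi$, and contains each other token independently with probability $\beta_u$. The sets shrink as $u$ grows. Compare \citet{song}.
\item \textbf{Chains with special symbols.} Let $\mathcal A$ be a finite set of symbols, let the type $*$ stand for ``some token'', and fix rates $\lambda(x,y)\ge0$ for $x,y\in\mathcal A\cup\{*\}$. A state of type $x$ jumps to type $y$ at rate $\lambda(x,y)$. Each jump to $*$, including one from $*$, draws a fresh uniform token. We require that $\sum_y\lambda(*,y)>0$ and that some type be reachable from all types. This covers constant-rate hybrids of masking and uniform noise, and the remasking process of \citet{dhwb}.
\end{itemize}
For uniform noise and masking, the usual forward time $t$ satisfies $u=-\log(e^t-1)$. Equal steps in $u$ therefore correspond to the exponential-then-constant schedule of \citet{dhwa}.

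\subsection{Factorized samplers}

A \emph{grid} with $N\ge2$ steps is a set $\cT=\{u_1<\dots<u_{N-1}\}\subset\mathbb R$, completed by $u_0=-\infty$ and $u_N=\infty$. It is \emph{$h$-separated} if its points are at least $h$ apart. For $L\ge1$, it is an \emph{$(h,L)$-grid} if $u_1\le-L$, $u_{N-1}\ge L$, and consecutive finite points are at most $h$ apart.

A \emph{factorized sampler} moves from level $u_k$ to level $u_{k+1}$ by drawing the coordinates independently, from laws $\widehat p^{\,i}_k(\cdot\mid Y_{u_k})$ that may depend on the whole current state. By the chain rule, the KL divergence from the true law of $(Y_{u_k})_{k\le N}$ to the sampler's law is $\cE_P(\cT)+\eps_{\rm est}$, where
\[
\cE_P(\cT)=\sum_{k=0}^{N-1}\TC(Y_{u_{k+1}}\mid Y_{u_k}),\qquad
\eps_{\rm est}=\sum_{k,i}\E\,\KL\big(\Law(Y^i_{u_{k+1}}\mid Y_{u_k})\,\big\|\,\widehat p^{\,i}_k(\cdot\mid Y_{u_k})\big).
\]
Thus the \emph{factorization error} $\cE_P(\cT)$ is the least path divergence that any network can attain. It is also the least excess of the expected negative evidence lower bound over $\cH(X)$. By data processing,
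\begin{equation}\label{eq:output}
\KL(q\,\|\,p_{\rm output})\le\cE_P(\cT)+\eps_{\rm est}.
\end{equation}
For uniform noise, one score evaluation determines all the marginals of a step. See \citet{dhwb} and \citet{chenwang} for bounds on the estimation error by the score entropy loss. Our subject is $\cE_P(\cT)$.

\subsection{Admissible processes}

\begin{assumption}[Token symmetry]\label{as:sym}
Each channel $P_u$ is \emph{symmetric}: when $\xi$ is uniform, the posterior vector $(\Pr(\xi=a\mid Y_u))_{a\in[S]}$ has an exchangeable law.
\end{assumption}

This holds whenever relabeling the vocabulary only relabels the output. To compare step sizes across processes we also need a common unit of time.

\begin{assumption}[Log signal-to-noise clock]\label{as:clock}
For all $u<v$, $a\in[S]$ and bounded measurable $g$,
\[
\Var\big(\E[g(Y_u)\mid Y_v]\ \big|\ \xi=a\big)\le e^{-(v-u)}\Var\big(g(Y_u)\mid\xi=a\big).
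\]
\end{assumption}

In words, the noise decorrelates at rate at least one. There is no upper limit on its speed, and no continuity in $u$ is required.

We call $P$ \emph{admissible} if both assumptions hold. A channel is \emph{single-token} if, up to equivalence, it draws a level $w\in[-\infty,\infty]$ independently of $\xi$, reports $w$, and applies $U_w$. Put
\[
\kappa_P=\begin{cases}1&\text{if every $P_u$ is single-token},\\ S&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:examples}
Uniform, masking, Gaussian and list noise are admissible. A chain with special symbols is admissible with the clock $u=-c\log(e^t-1)$, where $c>0$ depends only on $\lambda$. Uniform noise, masking and these chains have $\kappa_P=1$.
\end{proposition}

The proof is in Appendix~\ref{app:examples}.

\section{Main results}

\subsection{Instance optimality of uniform noise}\label{sec:main}

Define
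\begin{equation}\label{eq:DU}
\DU(q)=\sum_{k\in\mathbb Z}\sum_{i=1}^d\mi\big(Z^i_{k+1};Z^{-i}_{k+1}\mid Z_k\big).
\end{equation}
This is a unit-step analogue of the interaction growth complexity of \citet{wainwrightb}. Although it is defined through uniform noise alone, it constrains every admissible process. The proof of the next theorem is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $q$ be any distribution on $[S]^d$, and let $0<h\le1$.
\begin{enumerate}
\item[(a)] For every $(h,L)$-grid $\cT$,
\[
\cE_U(\cT)\lesssim h\,\DU(q)+de^{-L}(L+\log S).
\]
\item[(b)] For every admissible process $P$ and every $h$-separated grid $\cT$,
\[
\cE_P(\cT)+\cE_P(\cT+h/2)\gtrsim\frac{h}{\kappa_P}\,\DU(q).
\]
\end{enumerate}
\end{theorem}

Part (a) is a variant of known bounds \citep{wainwrightb,dhwb}. Part (b) is the main result of this paper. It holds at every step size $h\le 1$, so it covers samplers that use far fewer than $d$ steps. Together the two parts transfer guarantees from any admissible process to uniform noise.

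\begin{corollary}\label{cor:transfer}
Let $P$ be admissible and $\cT$ be $h$-separated, with $h\le1$. Suppose that $\cE_P(\cT)$ and $\cE_P(\cT+h/2)$ are at most $\eps$. Then uniform diffusion on an equally spaced grid satisfies $\KL(q\,\|\,p_{\rm output})\le\eps+\eps_{\rm est}$ with
\[
N\lesssim\kappa_P\,L_\eps/h
\]
steps. The grid depends on the target only through $h$.
\end{corollary}

If $\cT$ is equally spaced over a range of order $L_\eps$, as in the usual convergence theorems, then uniform noise needs at most $O(\kappa_P)$ times as many steps as $P$. So masking, remasking and their hybrids with uniform noise are never faster by more than a constant factor, whatever the vocabulary size. On binary data the same holds for every admissible process.

The shifted grid excludes a grid point placed exactly after a sharp threshold of the target. A guarantee that holds for all grids of a given mesh covers both grids automatically. Appendix~\ref{app:hyp} shows that part (b) fails without the shift, and also without symmetry.

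\begin{proof}[Proof sketch of Theorem~\ref{thm:main}(b)]
Along any family of channels that runs from no information to full information, $\cH(X)$ is a sum of losses for predicting one coordinate from the others. The factorization error is the extra loss caused by predicting from a stale state. We would like to predict for $U$ using the state of $P$, but neither state can be simulated from the other.

Symmetry supplies a channel that can be simulated from both, namely $U_k$ followed by $P_u$. We raise $k$ with $u$ so that $\beta_k$ follows the median decoding error of $P_u$. Comparing the entropy formulas for the three families bounds $\DU$ by a sum of positive linear functionals applied to concave functions on the simplex. The target enters only through those functionals.

It remains to compare Hessians for a single token. At the median level, each of the concave functions has curvature at most a multiple of the variance that $P_u$ explains, and also at most a multiple of the variance it leaves unexplained. By Assumption~\ref{as:clock}, such a function is dominated by the information that $P$ gains in its next step. Applied to those gains, the same functionals sum to at most the factorization error of $P$.
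\end{proof}

\subsection{The effective total correlation and the size of the gain}\label{sec:etc}

Let $x_t$ be the masked sequence at forward time $t$. \citet{dhwa} define
\[
\cD(q)=\int_0^\infty\min(1,t)\,\mathcal I(t)\,dt,\qquad
\mathcal I(t)=\sum_{i\ne j}\mi\big(x_t^i;x_t^j\mid x_t^{-(i,j)}\big).
\]
The results of this subsection are proved in Appendix~\ref{app:etc}.

\begin{theorem}\label{thm:etc}
Every target satisfies $\DU(q)\lesssim\cD(q)$. If $\cD(q)\ge1$, then also $\DU(q)\gtrsim\cD(q)^2/(d\log(dS))$. In that case, for every admissible $P$, every $h\le1$ and every $h$-separated grid $\cT$,
\[
\cE_P(\cT)+\cE_P(\cT+h/2)\gtrsim\frac{h\,\cD(q)^2}{\kappa_P\,d\log(dS)} .
\]
\end{theorem}

This describes when sublinear convergence is possible. Suppose that $\log S=d^{o(1)}$, and consider admissible processes with $\kappa_P=d^{o(1)}$. Some such process has bounded error on a $d^{-1+\Omega(1)}$-separated grid and on its shift if and only if $\cD(q)\le d^{1-\Omega(1)}$.

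Theorem~\ref{thm:etc} allows $\DU$ to be polylogarithmic while $\cD$ is about $\sqrt d$. This does happen.

\begin{theorem}\label{thm:sep}
Let $d\ge8$ be even and $\rho=d^{-1/2}$. Let $q$ be the law of $d/2$ independent pairs of bits, each equal to $00$, $10$ and $11$ with probabilities $1/2$, $(1-\rho)/2$ and $\rho/2$.
\begin{enumerate}
\item[(a)] $\DU(q)\lesssim\log d$, while $\cD(q)\gtrsim\sqrt d$. Uniform noise has factorization error at most $\eps$ with $O(\eps^{-1}\log^2(d/\eps))$ steps.
\item[(b)] On every grid with $N$ steps, the masking sampler with exact marginals satisfies
\[
\mathsf{TV}(q,p_{\rm output})\ge1-e^{-\sqrt d/(8N)}.
\]
\item[(c)] On every grid with $N$ steps, Gaussian noise has factorization error $\Omega\big(d^{3/8}/(N\log d)\big)$.
\end{enumerate}
\end{theorem}

The example shows why uniform noise is good. At resampling probability $\beta$, it exposes common tokens up to error $\beta$ and hides events of probability much smaller than $\beta$. The reverse process therefore settles the first bit of a pair before it decides the rare second bit. It finds this order without being told which positions are rare. Masking exposes rare and common tokens at the same rate, and Gaussian noise separates them only in part.

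\subsection{Large vocabularies}\label{sec:large}

For large $S$, a position that holds several candidates can beat every single-token process. The results of this subsection are proved in Appendix~\ref{app:large}.

\begin{theorem}\label{thm:list}
For even $d=S\ge10$, there is a target with $\DU(q)\gtrsim d/\log d$ on which list noise has factorization error at most $h(1+\log d)+de^{-L}$ on every $(h,L)$-grid with $h\le1$. Hence the factor $S$ in Theorem~\ref{thm:main}(b) cannot be replaced by $o(S/\log^2S)$.
\end{theorem}

A weaker form of universality survives. Let $S=2^\ell$. The \emph{bit-plane sampler} draws an independent uniform bijection $\sigma^i:[S]\to\{0,1\}^\ell$ for each position. It generates the first bits of all the words $\sigma^i(X^i)$ by masking diffusion, then the second bits given the first, and so on. Every step is conditioned on the bijections. This is a factorized sampler for a noise that does not depend on the target. Masking parts of tokens is due to \citet{chaoa}, and binary encodings with a shuffled vocabulary are used by \citet{chaob}. Here the encoding is redrawn for each position and each sample.

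\begin{theorem}\label{thm:planes}
Let $S=2^\ell$, and suppose that some admissible process satisfies the hypothesis of Corollary~\ref{cor:transfer} on the target $q$. Then the bit-plane sampler has factorization error at most $\eps$ with
\[
N\lesssim\frac{d^{2/3}(1+\eps/h)^{1/3}}{\eps}\,L_\eps\log^3(dS)
\]
steps.
\end{theorem}

At constant accuracy, if any admissible noise works with spacing $d^{-1+\gamma}$, where $0<\gamma\le1$, then bit planes need $d^{1-\gamma/3}\operatorname{polylog}(dS)$ steps. The proof follows that of Theorem~\ref{thm:main}(b), with a list of the most likely tokens as the common channel.

\section{Discussion}

Among symmetric single-token processes, and among all symmetric processes on a bounded vocabulary, the noise need not be matched to the data: uniform noise is within a constant factor of the best on every target. To do substantially better with a factorized sampler on a regular schedule, one must distinguish between tokens, distinguish between positions, or let a position hold several candidates.

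The scope of this statement should be kept in mind. Like the lower bound of \citet{dhwa}, Theorem~\ref{thm:main}(b) concerns path divergence, and the output error of a competing sampler can be smaller. The theorem does not cover confidence-based decoding orders, correctors or rejection steps. For a grid tuned to the target, it gives a bound only in terms of the smallest step. It also does not compare how hard the different denoisers are to learn.

We do not know the best exponent in Theorem~\ref{thm:planes}. For $S=2$ the bit-plane sampler is masking, so Theorem~\ref{thm:sep} shows that $\gamma/3$ cannot be replaced by more than $\gamma/2$ at $\gamma=1$. It is also open whether some noise is instance-optimal within a factor $\operatorname{polylog}(dS)$ for all vocabulary sizes.

\appendix

\section{Examples of noising processes}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

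Symmetry is clear in each case, so we check Assumption~\ref{as:clock}. All laws are conditional on $\xi=a$.

\paragraph{Uniform noise and masking.}
Let $\pi$ be the uniform law or the point mass at $\mathrm{MASK}$. Then $\E[g(Y_u)\mid Y_v]$ equals $(\alpha_u/\alpha_v)g(Y_v)$ plus a constant, and
\[
\Var g(Y_v)=\beta_v\big[\Var_\pi g+\alpha_v(g(a)-\E_\pi g)^2\big].
\]
The ratio of variances in Assumption~\ref{as:clock} is therefore at most $(\alpha_u/\alpha_v)^2\cdot\alpha_v\beta_v/(\alpha_u\beta_u)=e^{u-v}$. Masking is a mixture of $U_\infty$ and $U_{-\infty}$, so it is single-token.

\paragraph{Gaussian and list noise.}
Assumption~\ref{as:clock} says that the squared maximal correlation of $Y_u$ and $Y_v$ is at most $e^{u-v}$. For independent pairs, the maximal correlation of the two vectors is the largest among the pairs \citep{witsenhausen}. For a pair of bits, or a jointly Gaussian pair \citep{gebelein}, it is the absolute value of the ordinary correlation. The squared correlation is $e^{-v}/e^{-u}$ for each Brownian coordinate, and $\beta_v\alpha_u/(\beta_u\alpha_v)$ for the indicator of each token other than $a$. Both equal $e^{u-v}$.

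\paragraph{Chains with special symbols.}
Constants here depend only on $\lambda$. Add a type $o$ for the original token before its first jump, with $\lambda(o,\cdot)=\lambda(*,\cdot)$, and discard the types unreachable from $o$. Let $k_t$ be the law of the type at time $t$. The output is a special symbol with a probability that does not depend on $a$, and otherwise it comes from a uniform channel. So the channel is single-token.

Given $g$, put $\bar g(o)=g(a)$, let $\bar g=g$ on $\mathcal A$, and let $\bar g(*)$ and $w$ be the mean and variance of $g$ on a uniform token. The variance of $g$ at time $t$, and the expected rate of its squared jumps, are
\begin{align*}
\Var_t(g)&=\Var_{k_t}(\bar g)+k_t(*)\,w,\\
\mathcal G_t(g)&=\sum_{x,y}k_t(x)\lambda(x,y)\big[(\bar g(x)-\bar g(y))^2+w\mathbf 1_{x=*}+w\mathbf 1_{y=*}\big].
\end{align*}

For $t\le1$ we have $k_t(y)\asymp t^{\operatorname{dist}(o,y)}$. So $k_t(y)\lesssim t\,k_t(x)$ for every $x$ that precedes $y$ on a shortest path from $o$. Bound $\Var_{k_t}(\bar g)$ by $\sum_yk_t(y)(\bar g(y)-\bar g(o))^2$ and apply Cauchy--Schwarz along these paths. The term $k_t(*)w$ is covered by the last edge of the path to $*$. This gives $\Var_t(g)\lesssim t\,\mathcal G_t(g)$.

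For $t\ge1$, conditioning on the type at time $t-1$ shows that $k_t(y)\lesssim k_t(x)$ whenever $x$ is reachable from $y$. Center $\bar g$ at a type reachable from all types and argue along paths to it. Since $\sum_y\lambda(*,y)>0$, the term $k_t(*)w$ is covered too, and $\Var_t(g)\lesssim\mathcal G_t(g)$.

Thus $\mathcal G_t\ge c\Var_t/(1-e^{-t})$ for all $t>0$. Let $g_s(x)$ be the expected value of $g$ at time $t$, given state $x$ at time $s\le t$. Then $\frac{d}{ds}\Var_s(g_s)=\mathcal G_s(g_s)$, and integration gives
\[
\Var_s(g_s)\le\Big(\frac{e^s-1}{e^t-1}\Big)^c\Var_t(g).
\]
This is Assumption~\ref{as:clock} for the stated clock.\qed

\subsection{Why symmetry and the shift are needed}\label{app:hyp}

Both examples use Theorem~\ref{thm:etc} and Lemma~\ref{lem:mask}. Neither is used later.

\paragraph{Symmetry.}
Let $b_1,\dots,b_{d+1}$ be independent fair bits and $X^i=(b_i,b_{i+1})$. Then $\cD\asymp d$, so $\DU\gtrsim d/\log d$ for large $d$. Consider the process that shows nothing for $u<0$, the first bit of the token for $0\le u<2$, and the whole token afterwards. It is deterministic, so it satisfies Assumption~\ref{as:clock}. Its error is zero on both grids $\{0\}$ and $\{1/2\}$.

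\paragraph{The shift.}
Let $q$ be uniform on a Reed--Solomon code of dimension $d/2$ over a field of size $S\ge d$. Then $\cH(X^A)=\min(|A|,d/2)\log S$. Hence $\cD\asymp d\log S$ and $\DU\gtrsim d\log S$. Use masking with one grid point $u$, chosen so that $\alpha_u=1/2+\sqrt{(\log d)/d}$. The first step has error $O(\sqrt{d\log d}\,\log S)$. It determines $X$ except with probability $d^{-2}$, so the second step has error at most $\log S$. This grid is $1$-separated, and its error is $o(\DU)$.

\section{Technical preparations}

\subsection{Channels and quadratic forms}

Write $\Nul$ for the constant channel and $\Id$ for the identity. Write $K\sqsubseteq K'$ if the output of $K$ can be simulated from that of $K'$, and call the channels equivalent if the reverse also holds. All quantities below are invariant under equivalence. A \emph{mixture} of channels chooses a component independently of the input and reports the choice.

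Let $\phi_K(\mu)=\mi(\xi;Y)$, where $\xi\sim\mu$ and $Y$ is the output of $K$. This function is continuous on the simplex, with $\phi_\Nul=0$ and $\phi_\Id=\cH$. Write $\phi\preceq\psi$ if $\psi-\phi$ is concave.

Fix $\mu$ of full support and $f:[S]\to\mathbb R$ with $\E_\mu f=0$. Put $\hat f=\E[f(\xi)\mid Y]$ and $Tf(a)=\E[\hat f\mid\xi=a]$. The operator $T$ is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1]$. Define
\begin{align*}
R_K(f)&=\Var\hat f=\langle f,Tf\rangle,\\
M_K(f)&=\E\Var(f(\xi)\mid Y)=\langle f,(1-T)f\rangle,\\
V_K(f)&=\E\Var(\hat f\mid\xi)=\langle f,T(1-T)f\rangle.
\end{align*}
Then $R_K(f)+M_K(f)=\Var_\mu f$ and
\begin{equation}\label{eq:split}
M_K(Tf)+R_K(f-Tf)=V_K(f).
\end{equation}
An inequality between such forms is always meant for all $\mu$ and $f$. The quantities $\phi_K$, $R_K$ and $M_K$ are affine under mixtures.

For a linear combination $\phi$ of the functions $\phi_K$, let
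\[
R[\phi](f)=-\frac{d^2}{ds^2}\phi\big(\mu(1+sf)\big)\Big|_{s=0}.
\]
Then $\phi\preceq\psi$ if and only if $R[\phi]\le R[\psi]$. Up to a linear term, $-\phi_K(\mu)$ is the KL divergence from the output law under $\mu$ to the output law under the uniform prior. Differentiating it twice gives $R[\phi_K]=R_K$. In particular, if $K\sqsubseteq K'$, then $\phi_{K'}-\phi_K$ is nonnegative and concave.

\begin{lemma}\label{lem:both}
If a positive semidefinite form $\Psi$ satisfies $\Psi\le\theta R_K$ and $\Psi\le\theta M_K$, then $\Psi\le2\theta V_K$.
\end{lemma}

\begin{proof}
We have $\Psi(f)\le2\Psi(Tf)+2\Psi(f-Tf)\le2\theta\,[M_K(Tf)+R_K(f-Tf)]$. Now use \eqref{eq:split}.
\end{proof}

\subsection{Leave-one-out functionals}

Apply $K$ independently to the coordinates of $X$, with output $Y$, and put
\[
F(K)=\mi(X;Y),\qquad G(K,\phi)=\sum_{i=1}^d\E\,\phi\big(\Law(X^i\mid Y^{-i})\big).
\]
The functional $G(K,\cdot)$ is linear.

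\begin{lemma}\label{lem:loo}
Let $K\sqsubseteq K'$, with outputs coupled coordinatewise so that $X^i\to Y'^i\to Y^i$. Let $\psi=\phi_{K'}-\phi_K$.
\begin{enumerate}
\item[(a)] $G(K,\phi)\ge G(K',\phi)$ for every continuous concave $\phi$.
\item[(b)] $G(K,\psi)-[F(K')-F(K)]=\TC(Y'\mid Y)$.
\item[(c)] $F(K')-F(K)-G(K',\psi)\ge\mi(Y'^A;Y'^{A^c}\mid Y)$ for every $A\subseteq[d]$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:sandwich}
G(K',\psi)\le F(K')-F(K)\le G(K,\psi).
\end{equation}
\end{lemma}

\begin{proof}
Part (a) is Jensen's inequality. If $\mathcal F$ consists of outputs at coordinates other than $i$, then conditioning on $\mathcal F$ changes only the prior of $X^i$. Hence
\begin{equation}\label{eq:one}
\mi(X;Y'^i\mid Y^i,\mathcal F)=\E\,\psi\big(\Law(X^i\mid\mathcal F)\big).
\end{equation}
Also $F(K')-F(K)=\mi(X;Y'\mid Y)$, and the coordinates of $Y'$ are independent given $(X,Y)$. This independence gives
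\[
\TC(Y'\mid Y)=\sum_i\mi(X;Y'^i\mid Y)-\mi(X;Y'\mid Y),
\]
which proves (b). It also gives
\[
\mi(X;Y'\mid Y)=\mi(Y'^A;Y'^{A^c}\mid Y)+\mi(X;Y'^A\mid Y,Y'^{A^c})+\mi(X;Y'^{A^c}\mid Y,Y'^A).
\]
Expand the last two terms by the chain rule. Each coordinate $i$ contributes one term of the form \eqref{eq:one}, which by Jensen's inequality is at least $\E\psi(\Law(X^i\mid Y'^{-i}))$. This proves (c).
\end{proof}

A \emph{chain} is a sequence $\Nul=K_0\sqsubseteq K_1\sqsubseteq\dots\sqsubseteq K_n=\Id$. For $0\le m<n$ put
\[
J_m(\phi)=G(K_m,\phi)-G(K_{m+1},\phi),\qquad
\zeta=\sum_{m=0}^{n-1}J_m(\phi_{K_{m+1}}-\phi_{K_m}).
\]
Each $J_m$ is linear, and $\phi\preceq\psi$ implies $J_m(\phi)\le J_m(\psi)$. We call $\zeta$ the \emph{slack} of the chain. For any functions $\chi_0=0,\chi_1,\dots,\chi_n$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{m=1}^nG(K_m,\chi_m-\chi_{m-1})=G(\Id,\chi_n)+\sum_{m=0}^{n-1}J_m(\chi_m).
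\end{equation}
Sum \eqref{eq:sandwich} along the chain and use \eqref{eq:parts} with $\chi_m=\phi_{K_m}$. The result is a discrete form of the area theorem:
\begin{equation}\label{eq:area}
\sum_mJ_m(\phi_{K_m})\le\cH(X)-G(\Id,\cH)\le\sum_mJ_m(\phi_{K_m})+\zeta .
\end{equation}

\subsection{Symmetric, uniform and masking channels}

Let $K$ be symmetric, and let $\nu$ be the law of its posterior vector $p$ under the uniform prior. By sufficiency, $K$ is equivalent to the channel that on input $a$ outputs $p$ with law $Sp_a\,\nu(dp)$. In this form, permuting the input has the same effect as permuting the entries of the output.

Write $KU_u$ for the channel that applies $U_u$ and then $K$. It is symmetric. Since $U_u$ applies a uniformly random permutation with probability $\beta_u$, that permutation can instead be applied to the output of $K$. Therefore
\begin{equation}\label{eq:meet}
KU_u\sqsubseteq U_u,\qquad KU_u\sqsubseteq K,\qquad KU_u\sqsubseteq KU_v\quad\text{for }u\le v.
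\end{equation}
The third relation is the second one applied to the symmetric channel $KU_v$. Clearly $K\sqsubseteq K'$ implies $KU_u\sqsubseteq K'U_u$.

For the uniform channel, Bayes' rule gives
\[
r(u):=R_{U_u}(f)=\sum_a\frac{\alpha_u^2\mu_a^2f_a^2}{\alpha_u\mu_a+\beta_u/S}
=\sum_a\mu_af_a^2\,\alpha_u\,\alpha_{u+\log(S\mu_a)}.
\]
Since $\alpha_u'=\alpha_u\beta_u$ and $|\alpha_u''|\le\alpha_u'$, termwise differentiation yields
\begin{equation}\label{eq:r}
\beta_u\,r(u)\le r'(u)\le2r(u),\qquad|r''(u)|\le2r'(u).
\end{equation}
So $r$ and $r'$ change by bounded factors on intervals of bounded length.

Put $\Delta_k=\phi_{U_{k+1}}-\phi_{U_k}$. By \eqref{eq:one},
\begin{equation}\label{eq:DUG}
\DU=\sum_{k\in\mathbb Z}\big[G(U_k,\Delta_k)-G(U_{k+1},\Delta_k)\big].
\end{equation}
The channel $U_u$ can be simulated from masking at level $u$, so $\phi_{U_u}\le\alpha_u\log S$. Fano's inequality gives $\cH-\phi_{U_u}\le\varrho(\beta_u)$. Hence $\sum_k\|\Delta_k\|_\infty<\infty$, which justifies the rearrangements of series below.

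Let $\overline{\cD}=\E_A\,\mi(X^A;X^{A^c})$, where $A$ is a uniformly random subset of $[d]$. The next lemma restates known facts \citep{dhwa,wainwrighta} in the form we need.

\begin{lemma}\label{lem:mask}
We have $(\log2)\,\overline\cD\le\cD\le\overline\cD$. On an $(h,L)$-grid with $h\le1$, masking has factorization error at most $eh\overline\cD+2de^{-L}\log S$.
\end{lemma}

\begin{proof}
Let $E_x$ be the channel that reveals the token with probability $x$, so that $\phi_{E_x}=x\cH$. The function $g(x)=G(E_x,\cH)$ is a nonincreasing polynomial on $[0,1]$, and \eqref{eq:sandwich} gives $F(E_x)=\int_0^xg$. Hence
\[
\overline\cD=2F(E_{1/2})-F(E_1)=\int_0^1\min(x,1-x)\,(-g'(x))\,dx .
\]
\citet[Appendix E.1]{dhwa} show that $\mathcal I(t)=-x^2g'(x)$ at $x=e^{-t}$. So $\cD$ is the same integral with the weight $x\min(1,\log(1/x))$. The ratio of this weight to $\min(x,1-x)$ lies in $[\log2,1]$.

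By Lemma~\ref{lem:loo}, a step from $x_0$ to $x_1$ has error at most $(x_1-x_0)(g(x_0)-g(x_1))$. For an interior step, $x_1-x_0\le eh\,x(1-x)$ for all $x\in[x_0,x_1]$, so these steps contribute at most $eh\overline\cD$. Each end step contributes at most $de^{-L}\log S$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

By Lemma~\ref{lem:loo}(b), the first step has error at most $de^{-L}\log S$, and the last at most $d\varrho(e^{-L})$. An interior step $[u,v]$ has error at most $G(U_u,\psi)-G(U_v,\psi)$, where $\psi=\phi_{U_v}-\phi_{U_u}$. Cut $[u,v]$ at the integers. If a piece $[s,s']$ lies in $[k,k+1]$, then $\psi\preceq Ch\Delta_k$ by \eqref{eq:r}. By Lemma~\ref{lem:loo}(a), that piece contributes at most
\[
Ch\,\big[G(U_s,\Delta_k)-G(U_{s'},\Delta_k)\big].
\]
Sum over all pieces of all steps and use \eqref{eq:DUG}.\qed

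\subsection{Proof of Theorem~\ref{thm:main}(b)}

Put
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\cE_P(\cT)+\cE_P(\cT+h/2)}{h}.
\end{equation}
We need two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first turns the sampling error of $P$ into a bound on the functionals $J_m$.

\begin{lemma}\label{lem:chain}
For every $\eta>0$ there are a chain $(K_m)$ of symmetric channels with slack $\zeta\le\eta$, and concave functions $\omega_m$, such that
\[
R[\omega_m]\ge V_{K_m}\quad\text{for all }m<n,\qquad\sum_mJ_m(\omega_m)\le3\Gamma+\eta .
\]
If every $P_u$ is single-token, then so is every $K_m$.
\end{lemma}

The second matches a symmetric channel with a level of uniform noise. For $k\in\mathbb Z$, put $\tau_k=\beta_k/10$. Call a symmetric channel \emph{$k$-reliable} if
\[
\nu\big(1-\max_ap_a\le\tau_k\big)\ge1/2 .
\]
A $k$-reliable channel is $(k-1)$-reliable. The channel $\Id$ is $k$-reliable for all $k$, and $\Nul$ for none.

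\begin{lemma}\label{lem:median}
Let $K$ be symmetric. Put $\kappa=1$ if $K$ is single-token, and $\kappa=S$ otherwise.
\begin{enumerate}
\item[(a)] If $K$ is $k$-reliable, then $R_{U_{k+2}}\le CR_K$ and $\Delta_{k+1}\preceq C(\phi_{KU_k}-\phi_{KU_{k-1}})$.
\item[(b)] If $K$ is not $(k+1)$-reliable, then $M_{KU_k}\le C\kappa M_K$.
\end{enumerate}
\end{lemma}

Take the chain of Lemma~\ref{lem:chain}, and define
\[
k(m)=\sup\{k:\ K_{m'}\text{ is $k$-reliable for some }m'\le m\}\in\mathbb Z\cup\{\pm\infty\},\qquad W_m=K_mU_{k(m)}.
\]
Then $k(0)=-\infty$ and $k(n)=\infty$, so $W_0=\Nul$ and $W_n=\Id$. For $k\in\mathbb Z$, let $m(k)$ be the first index $m$ at which $K_m$ is $k$-reliable. Thus $m(k)=m$ exactly when $k(m-1)<k\le k(m)$. Put
\[
\Theta_k(\phi)=G(K_{m(k)}U_k,\phi)-G(K_{m(k)},\phi),\qquad
\psi_k=\phi_{K_{m(k)}U_k}-\phi_{K_{m(k)}U_{k-1}}.
\]
By \eqref{eq:meet}, the function $\psi_k$ is concave, and the linear functional $\Theta_k$ is nonnegative on concave functions.

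\paragraph{Step 1: the cost of adding uniform noise to $P$.}
Fix $m\ge1$, and integers $k_1\le k_2$ with $m(k_1)=m(k_2)=m$. By \eqref{eq:meet},
\[
W_{m-1}\sqsubseteq K_mU_{k_1-1}\sqsubseteq K_mU_{k_1}\sqsubseteq\dots\sqsubseteq K_mU_{k_2}\sqsubseteq W_m,
\]
and all these channels can be simulated from $K_m$. Apply the left inequality of \eqref{eq:sandwich} to each link. In the first and last links, use Lemma~\ref{lem:loo}(a) to replace the first argument of $G$ by $K_m$. Letting $[k_1,k_2]$ exhaust $\{k:m(k)=m\}$ gives
\[
F(W_m)-F(W_{m-1})\ge G(K_m,\phi_{W_m}-\phi_{W_{m-1}})+\sum_{k:\,m(k)=m}\Theta_k(\psi_k).
\]
If that set is empty, the same bound follows from the single link $W_{m-1}\sqsubseteq W_m$. Sum over $m$; the left side sums to $\cH(X)$. By \eqref{eq:parts} and the upper bound in \eqref{eq:area},
\begin{equation}\label{eq:step1}
\sum_{k\in\mathbb Z}\Theta_k(\psi_k)\le\cH(X)-G(\Id,\cH)-\sum_mJ_m(\phi_{W_m})\le\sum_mJ_m(\phi_{K_m}-\phi_{W_m})+\zeta .
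\end{equation}

\paragraph{Step 2: comparison with uniform noise.}
By \eqref{eq:r}, $\Delta_k\preceq C\Delta_{k+1}$. By \eqref{eq:sandwich},
\[
\sum_kG(U_{k+1},\Delta_{k+1})\ge\sum_k\big[F(U_{k+2})-F(U_{k+1})\big]=\cH(X).
\]
Hence \eqref{eq:DUG} gives
\begin{equation}\label{eq:lag}
\DU\lesssim\sum_k\big[G(U_k,\Delta_{k+1})-G(U_{k+1},\Delta_{k+1})\big]\le\sum_kG(U_k,\Delta_{k+1})-\cH(X).
\end{equation}
We have $K_{m(k)}U_k\sqsubseteq U_k$, and $K_{m(k)}$ is $k$-reliable. So Lemmas~\ref{lem:loo}(a) and~\ref{lem:median}(a) give
\[
G(U_k,\Delta_{k+1})\le G(K_{m(k)},\Delta_{k+1})+\Theta_k(\Delta_{k+1})\le G(K_{m(k)},\Delta_{k+1})+C\,\Theta_k(\psi_k).
\]
The functions $\Delta_{k+1}$ with $m(k)=m$ sum to $\phi_{U_{k(m)+2}}-\phi_{U_{k(m-1)+2}}$. By \eqref{eq:parts} and the lower bound in \eqref{eq:area},
\[
\sum_kG(K_{m(k)},\Delta_{k+1})-\cH(X)\le\sum_mJ_m(\phi_{U_{k(m)+2}}-\phi_{K_m})\le\sum_mJ_m(\phi_{U_{k(m)+2}}-\phi_{W_m}).
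\]
Combining these bounds with \eqref{eq:step1} and \eqref{eq:lag}, we obtain
\begin{equation}\label{eq:step2}
\DU\lesssim\sum_mJ_m(\Phi_m)+\zeta,\qquad
\Phi_m=(\phi_{U_{k(m)+2}}-\phi_{W_m})+(\phi_{K_m}-\phi_{W_m}).
\end{equation}

\paragraph{Step 3: a bound for one token.}
By \eqref{eq:meet}, the form $R[\Phi_m]$ is positive semidefinite. We claim that
\[
R[\Phi_m]\le R_{U_{k(m)+2}}+R_{K_m}\le CR_{K_m},\qquad
R[\Phi_m]\le2M_{W_m}\le C\kappa_PM_{K_m}.
\]
The first inequality in each pair holds because $0\le R_K\le\Var_\mu$ for every channel $K$. For the second inequalities there are three cases.
\begin{itemize}
\item Suppose that $k(m)$ is finite. Some $K_{m'}\sqsubseteq K_m$ is $k(m)$-reliable, and $K_m$ is not $(k(m)+1)$-reliable. Apply Lemma~\ref{lem:median}(a) to $K_{m'}$ and Lemma~\ref{lem:median}(b) to $K_m$.
\item Suppose that $k(m)=-\infty$. Then $R_{U_{k(m)+2}}=0$. Lemma~\ref{lem:median}(b) gives $M_{U_k}\le M_{K_mU_k}\le C\kappa_PM_{K_m}$ for every $k$. Let $k\to-\infty$.
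\item Suppose that $k(m)=\infty$. Then $W_m=K_m$. Lemma~\ref{lem:median}(a) gives $R_{U_{k+2}}\le CR_{K_m}$ for every $k$. Let $k\to\infty$.
\end{itemize}

Lemma~\ref{lem:both} now gives $R[\Phi_m]\le C\kappa_PV_{K_m}$, and therefore $\Phi_m\preceq C\kappa_P\,\omega_m$. By \eqref{eq:step2} and Lemma~\ref{lem:chain},
\[
\DU\lesssim\kappa_P\sum_mJ_m(\omega_m)+\zeta\lesssim\kappa_P(\Gamma+\eta).
\]
Letting $\eta\to0$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:transfer}}

Theorem~\ref{thm:main}(b) gives $\DU\lesssim\kappa_P\eps/h$. Apply Theorem~\ref{thm:main}(a) with spacing $ch/\kappa_P$ and $L=CL_\eps$, and then use \eqref{eq:output}.\qed

\section{Proofs of results in Section~\ref{sec:etc}}\label{app:etc}

\subsection{Proof of Theorem~\ref{thm:etc}}

Apply Theorem~\ref{thm:main}(b) to masking, with $h=1$ and $\cT=\mathbb Z\cap[-L,L]$. Lemma~\ref{lem:mask} and the limit $L\to\infty$ give $\DU\lesssim\overline\cD\lesssim\cD$.

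For the other direction, put $\mathcal B_k=F(U_k)-G(U_k,\phi_{U_k})$. This is the dual total correlation of $Z_k$, and it tends to zero as $k\to-\infty$. By \eqref{eq:sandwich},
\[
\mathcal B_{k+1}-\mathcal B_k\le G(U_k,\phi_{U_{k+1}})-G(U_{k+1},\phi_{U_{k+1}}).
\]
By \eqref{eq:r}, $r(k+1)-r(k)\ge\beta_{k+1}r(k)\ge e^{-2}\beta_{k+1}r(k+1)$. Thus $\phi_{U_{k+1}}\preceq e^2\Delta_k/\beta_{k+1}$. Summing and using \eqref{eq:DUG} gives $\mathcal B_k\le e^2\DU/\beta_k$.

Lemma~\ref{lem:loo}(c) with $K=\Nul$ shows that $\mi(Z_k^A;Z_k^{A^c})\le\mathcal B_k$. Also
\[
\mi(X^A;X^{A^c})\le\mi(Z_k^A;Z_k^{A^c})+\sum_i\cH(X^i\mid Z_k^i).
\]
Hence, for every $k\in\mathbb Z$,
\[
\cD\le\overline\cD\le e^2\DU/\beta_k+d\varrho(\beta_k).
\]
Let $x=c\cD/(d\log(dS))$. Since $\cD\le d\log S$, we have $x\le c$, and we can choose $k$ with $x/e\le\beta_k\le x$. Since $\cD\ge1$, we have $\log(eS/\beta_k)\le2\log(dS)+2+\log(1/c)$. So $d\varrho(\beta_k)\le\cD/2$ for a small enough absolute constant $c$. This gives $\DU\gtrsim x\cD$, as claimed. The last assertion follows from Theorem~\ref{thm:main}(b).\qed

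\subsection{Proof of Theorem~\ref{thm:sep}}

The quantities $\DU$, $\overline\cD$ and $\cE_P$ are additive over independent pairs. Let $(X^1,X^2)$ be one pair.

\paragraph{Part (a).}
We have $\overline\cD=\frac d4\mi(X^1;X^2)\ge\frac d4\cdot\frac\rho2\log2$, so $\cD\gtrsim\sqrt d$.

Identify a law on $\{0,1\}$ with its mean. The variables $m_k=\Pr(X^1=1\mid Z_k^1)=(1\pm\alpha_k)/2$ form a martingale, and $\Pr(X^2=1\mid Z_k^1)=\rho m_k$. The two coordinates of a pair contribute equally to \eqref{eq:DU}, so
\[
\DU=d\sum_k\E\big[\Delta_k(\rho m_k)-\Delta_k(\rho m_{k+1})\big].
\]
A direct computation gives
\[
-\phi_{U_u}''(x)=\frac{\alpha_u^2}{\alpha_u^2x(1-x)+(1-\alpha_u^2)/4}.
\]
Hence $0\le-\Delta_k''\le4\alpha_{k+1}^2/(1-\alpha_{k+1}^2)$. Also $\E(m_{k+1}-m_k)^2=(\alpha_{k+1}^2-\alpha_k^2)/4$. By Taylor's theorem, the $k$-th summand is at most
\[
\frac{\rho^2}2\,\alpha_{k+1}^2\,\frac{1-\alpha_k^2}{1-\alpha_{k+1}^2}\le\frac e2\,\rho^2\alpha_{k+1}^2 .
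\]
It is also at most $\varrho(\beta_k)$. Use the first bound for $k\le\log d$ and the second for $k>\log d$. The sum is $O((\log d)/d)$, so $\DU\lesssim\log d$. Theorem~\ref{thm:main}(a) gives the step count.

\paragraph{Part (b).}
The steps at which the coordinates are revealed are independent and identically distributed on $N$ values. So the two bits of a pair are revealed together with probability at least $1/N$. They are then drawn independently from their marginals, and form the forbidden word $01$ with probability $\rho/4$. Until a forbidden word appears, the sampler agrees with $d/2$ independent copies of the sampler for one pair. Revealed bits never change. Hence
\[
p_{\rm output}(\operatorname{supp}q)\le\Big(1-\frac\rho{4N}\Big)^{d/2}\le e^{-\sqrt d/(8N)}.
\]

\paragraph{Part (c).}
For a bit $\xi$, Gaussian noise at level $u$ is equivalent to observing $s\xi+B_s$, where $s=2e^u$ and $B$ is a Brownian motion. Write $Y^1_s$ and $Y^2_t$ for these observations of the two bits, and let $\mathcal J(s,t)=\mi(X^1,X^2;Y^1_s,Y^2_t)$. The Hessian formula for parallel Gaussian channels \citep{guo,payaro} states that
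\[
-\partial_s\partial_t\mathcal J(s,t)=\tfrac12\E\big[\operatorname{Cov}(X^1,X^2\mid Y^1_s,Y^2_t)^2\big]=:\chi(s,t).
\]
The error of a step from $s_0$ to $s_1$ on this pair is
\[
\mathcal J(s_1,s_0)+\mathcal J(s_0,s_1)-\mathcal J(s_0,s_0)-\mathcal J(s_1,s_1)=\iint_{[s_0,s_1]^2}\chi .
\]
The cases $s_0=0$ and $s_1=\infty$ follow by taking limits.

Let $\Lambda=\log(1/\rho)\ge1$, and take $s,t\in[2\Lambda,2\Lambda+1]$. Put $\lambda_1=Y_s^1-s/2$ and $\lambda_2=Y_t^2-t/2$. The posterior probabilities of $00$, $10$ and $11$ are proportional to
\[
1,\qquad(1-\rho)e^{\lambda_1},\qquad\rho e^{\lambda_1+\lambda_2}.
\]
The posterior covariance is the product of the probabilities of $00$ and $11$. It is therefore at least an absolute constant on the event $\{|\lambda_1|\le1,\ |\lambda_2-\Lambda|\le1\}$. Given $X^1=X^2=1$, the variables $\lambda_1\sim\mathcal N(s/2,s)$ and $\lambda_2\sim\mathcal N(t/2,t)$ are independent. So this event has probability at least
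\[
c\,\rho\cdot\frac{e^{-s/8}}{\sqrt s}\cdot\frac1{\sqrt t}\gtrsim\frac{\rho^{5/4}}\Lambda .
\]
Thus $\chi\gtrsim\rho^{5/4}/\Lambda$ on $[2\Lambda,2\Lambda+1]^2$. The grid cuts $[2\Lambda,2\Lambda+1]$ into at most $N$ intervals, whose squared lengths sum to at least $1/N$. Summing over the pairs gives an error of at least $cd\rho^{5/4}/(N\Lambda)\gtrsim d^{3/8}/(N\log d)$.\qed

\section{Proofs of results in Section~\ref{sec:large}}\label{app:large}

\subsection{Proof of Theorem~\ref{thm:list}}

Split $[S]$ into two halves. Take $d/2$ independent pairs in which $X^1$ is uniform on $\{1,2\}$ and $X^2$ is uniform on the half indexed by $X^1$. Then $\overline\cD=\frac d4\log2$. Lemma~\ref{lem:mask} and Theorem~\ref{thm:etc} give $\DU\gtrsim d/\log d$.

Under list noise, put $\iota(v)=\mi(X^1;Y_v^2)$. Suppose that $Y_v^2$ has $n_1$ tokens in the first half and $n_2$ in the second, and let $n=n_1+n_2$. The posterior of $X^1$ is $(n_1/n,n_2/n)$. Given $n$, the list is a uniform $n$-subset, so $\E[(n_1-n_2)^2\mid n]\le n$. Also $n-1\sim\operatorname{Bin}(S-1,\beta_v)$. Bounding KL divergence by $\chi^2$-divergence gives
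\[
\iota(v)\le\E\frac{(n_1-n_2)^2}{n^2}\le\E\frac1n\le\frac1{S\beta_v}.
\]

On $\{1,2\}$, list noise is an erasure channel, so $\mi(Y^1_u;Y^2_v)=\alpha_u\iota(v)$. By the chain rule, a step from $u$ to $v$ has error
\[
\mi(Y_v^1;Y_v^2\mid Y_u^1,Y_u^2)=(\beta_u-\beta_v)(\iota(v)-\iota(u)).
\]
For an interior step, $\beta_u-\beta_v\le2h\beta_v\le2h\min\{1,1/(S\iota(v))\}$. These steps therefore contribute at most
\[
2h\int_0^1\min\Big\{1,\frac1{Sx}\Big\}\,dx=\frac{2h(1+\log S)}S .
\]
Each end step contributes at most $e^{-L}$. Multiplying by $d/2$ proves the error bound. For equally spaced grids with large $L$ we get $\Gamma\lesssim\log S$ in \eqref{eq:Gamma}, and so $\DU/\Gamma\gtrsim S/\log^2S$.\qed

\subsection{Proof of Theorem~\ref{thm:planes}}

For $0\le k\le\ell$, let $\Pi_k$ be the channel that outputs a uniform bijection $\sigma$ and the first $k$ bits of $\sigma(\xi)$. It is symmetric. In this proof, $Y_k$ denotes its output on $X$, with the same bijections for all $k$. Put
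\[
\cD_{\rm bit}=\sum_{k=1}^\ell\E_A\,\mi(Y_k^A;Y_k^{A^c}\mid Y_{k-1}).
\]
Apply Lemma~\ref{lem:mask} to the $k$-th bit plane, conditionally on $Y_{k-1}$. With an $(h',L)$-grid for each plane, the total error is at most $eh'\cD_{\rm bit}+2\ell de^{-L}$. So $O(\ell L_\eps(1+\cD_{\rm bit}/\eps))$ steps suffice. The quantity $\Gamma$ in \eqref{eq:Gamma} is at most $2\eps/h$, so it remains to prove that
\begin{equation}\label{eq:Dbit}
\cD_{\rm bit}\lesssim d^{2/3}(1+\Gamma)^{1/3}\log^2(dS).
\end{equation}

Let $\delta=((1+\Gamma)/d)^{1/3}$. Since $\cD_{\rm bit}\le\ell d$, we may assume that $\delta\le1/2$. Let $\widetilde\Pi_k$ resample the token uniformly with probability $\delta$ and then apply $\Pi_k$. Write $\widetilde Y_k$ for its output, using the same resampled tokens for all $k$ and the same bijections as $Y_k$. The following lemma is proved in Appendix~\ref{app:lists}.

\begin{lemma}\label{lem:lists}
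Let $K$ be symmetric and $k<\ell$. If $\widetilde\Pi_{k+1}\not\sqsubseteq K$, then $M_{\Pi_k}\le(4/\delta)M_K$.
\end{lemma}

\paragraph{Step 1: resampling changes little.}
Given $\sigma^i$, the variables $Y_k^i$ and $\widetilde Y_k^i$ take at most $S$ values, and they differ with probability at most $\delta$. By Fano's inequality, each has conditional entropy at most $\varrho(\delta)$ given the other. Together with \eqref{eq:meet}, this gives
\begin{equation}\label{eq:fano}
0\le\phi_{\Pi_k}-\phi_{\widetilde\Pi_k}\le\varrho(\delta).
\end{equation}
Next,
\[
\mi(Y_k^A;Y_k^{A^c}\mid Y_{k-1})=\cH(Y_k^A,Y_{k-1}^{A^c})+\cH(Y_{k-1}^A,Y_k^{A^c})-\cH(Y_k)-\cH(Y_{k-1}).
\]
Each entropy changes by at most $d\varrho(\delta)$ when $Y$ is replaced by $\widetilde Y$. Lemma~\ref{lem:loo}(c) then gives
\[
\cD_{\rm bit}\le4\ell d\varrho(\delta)+\mathcal B,\qquad
\mathcal B:=F(\widetilde\Pi_\ell)-\sum_{k=1}^\ell G(\widetilde\Pi_k,\phi_{\widetilde\Pi_k}-\phi_{\widetilde\Pi_{k-1}}).
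\]

\paragraph{Step 2: comparison with $P$.}
Take the chain of Lemma~\ref{lem:chain}, and now let $k(m)=\max\{k:\widetilde\Pi_k\sqsubseteq K_m\}$. This index is nondecreasing, with $k(0)=0$ and $k(n)=\ell$. For $k(m-1)<k\le k(m)$, replacing the first argument $\widetilde\Pi_k$ of $G$ by $K_m$ can only increase $\mathcal B$. Moreover, \eqref{eq:sandwich} gives
\[
F(\widetilde\Pi_\ell)-G(\Id,\phi_{\widetilde\Pi_\ell})\le\cH(X)-G(\Id,\cH).
\]
Hence \eqref{eq:parts} and \eqref{eq:area} yield
\[
\mathcal B\le\sum_mJ_m(\phi_{K_m}-\phi_{\widetilde\Pi_{k(m)}})+\zeta
\le\sum_mJ_m(\phi_{K_m}-\phi_{\Pi_{k(m)}})+\ell d\varrho(\delta)+\zeta .
\]
For the last step, note that the $J_m$ telescope on each interval where $k(m)$ is constant. The interval with $k(m)=0$ contributes nothing, and \eqref{eq:fano} bounds each of the others by $d\varrho(\delta)$.

\paragraph{Step 3: a bound for one token.}
Write $K=K_m$ and $\Pi=\Pi_{k(m)}$. We have $M_\Pi\le(4/\delta)M_K$, by Lemma~\ref{lem:lists} if $k(m)<\ell$ and trivially otherwise. With $T$ the operator of $K$,
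\begin{align*}
M_\Pi(f)&\le(1+\delta)M_\Pi(f-Tf)+(1+\delta^{-1})M_\Pi(Tf)\\
&\le(1+\delta)\|f-Tf\|^2+8\delta^{-2}M_K(Tf)\\
&\le(1+\delta)M_K(f)+8\delta^{-2}V_K(f).
\end{align*}
Since $R_K-R_\Pi=M_\Pi-M_K$ and $M_K\le R_\Id$, it follows that
\[
\phi_{K_m}-\phi_{\Pi_{k(m)}}\preceq\delta\cH+8\delta^{-2}\omega_m.
\]
Finally, $\sum_mJ_m(\cH)\le d\log S$. Letting $\eta\to0$ in Lemma~\ref{lem:chain}, we get
\[
\cD_{\rm bit}\le24\,\delta^{-2}\Gamma+\delta d\log S+5\ell d\varrho(\delta).
\]
By the choice of $\delta$, this implies \eqref{eq:Dbit}.\qed

\section{Proofs of the main lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:chain}}

The points of $\cT$ and $\cT+h/2$ alternate and are at least $h/2$ apart. List the corresponding channels of $P$ in increasing order as $Q_1,\dots,Q_{2N-2}$. Put $Q_0=\Nul$ and $Q_{2N-1}=Q_{2N}=\Id$. For $0\le j\le2N-2$, the pairs $(Q_j,Q_{j+2})$ are distinct steps of the two grids. So their errors $e_j$ satisfy $\sum_je_j\le h\Gamma$.

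Fix a large integer $s$. For $0\le j\le2N-2$ and $0\le i<s$, let $K_{js+i}$ be the mixture of $Q_j$ and $Q_{j+1}$ with weights $1-i/s$ and $i/s$. Put $n=(2N-1)s$ and $K_n=\Id$. These channels form a chain. They are symmetric, and they are single-token if all the $Q_j$ are. For $m$ in the $j$-th block, that is, for $js\le m<(j+1)s$,
\[
\phi_{K_{m+1}}-\phi_{K_m}=(\phi_{Q_{j+1}}-\phi_{Q_j})/s .
\]
The $J_m$ telescope within a block, so $\zeta\le2Nd(\log S)/s$. For $m$ in the $j$-th block, define
\[
\omega_m=\frac3h\,(\phi_{Q_{j+2}}-\phi_{K_m}).
\]

\paragraph{The sum of the $J_m(\omega_m)$.}
Fix $j$. For $js\le m\le(j+1)s$, let
\[
t_m=G(K_m,\phi_{Q_{j+2}}-\phi_{K_m})-F(Q_{j+2})+F(K_m).
\]
By Lemma~\ref{lem:loo}(b), $t_m\ge0$ and $t_{js}=e_j$. By the right inequality of \eqref{eq:sandwich}, applied to $K_m\sqsubseteq K_{m+1}$,
\[
t_m-t_{m+1}\ge J_m(\phi_{Q_{j+2}}-\phi_{K_m})-J_m(\phi_{K_{m+1}}-\phi_{K_m}).
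\]
Summing over each block and then over $j$ gives $\sum_mJ_m(\omega_m)\le3\Gamma+3\zeta/h$. Choose $s$ so large that $3\zeta/h\le\eta$.

\paragraph{The curvature of $\omega_m$.}
Let $Y$, $\bar Y$ and $Y'$ be outputs of $K_m$, $Q_{j+1}$ and $Q_{j+2}$, coupled so that $\xi\to Y'\to\bar Y\to Y$ and so that $(\bar Y,Y')$ has its joint law under $P$. Put $\hat f=\E[f(\xi)\mid Y]$. Apply Assumption~\ref{as:clock} to the function $\E[\hat f\mid\bar Y]$, and then Jensen's inequality:
\[
\E\Var\big(\E[\hat f\mid Y']\mid\xi\big)\le e^{-h/2}\,\E\Var\big(\E[\hat f\mid\bar Y]\mid\xi\big)\le e^{-h/2}V_{K_m}(f).
\]
This also holds when $Q_{j+2}=\Id$, because the left side is then zero. By the law of total variance,
\[
\E\Var(\hat f\mid Y')\ge(1-e^{-h/2})V_{K_m}(f)\ge\frac h3V_{K_m}(f).
\]
On the other hand,
\[
R_{Q_{j+2}}(f)-R_{K_m}(f)=\E\big(\hat f-\E[f(\xi)\mid Y']\big)^2\ge\E\Var(\hat f\mid Y').
\]
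Together these give $R[\omega_m]\ge V_{K_m}$.\qed

\subsection{Proof of Lemma~\ref{lem:median}}

Represent $K$ by its posterior vector $p$. If $E$ is a permutation-invariant set of vectors, then exchangeability gives
\begin{equation}\label{eq:ancillary}
\Pr(p\in E\mid\xi=a)=S\int_Ep_a\,d\nu=\nu(E)\quad\text{for every }a.
\end{equation}

\paragraph{Part (a).}
Let $E=\{p:1-\max_ap_a\le\tau_k\}$. By \eqref{eq:ancillary}, $K$ is a mixture of two symmetric channels $K^1$ and $K^0$, obtained by conditioning on $E$ and on its complement. The weight of $K^1$ is at least $1/2$.

Decode the output of $K^1$ by its largest entry, which is unique. The resulting channel commutes with permutations and errs with probability at most $\tau_k$. It is therefore a uniform channel, with resampling probability at most $\tau_kS/(S-1)\le\beta_k/5$. So from $K^1U_k$ one can simulate a uniform channel that keeps its input with probability at least $\alpha_k(1-\beta_k/5)$. The odds of this probability are at least $0.8\alpha_k/(1.2\beta_k)\ge e^{k-1/2}$. Hence
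\[
U_{k-1/2}\sqsubseteq K^1U_k .
\]
By \eqref{eq:meet}, we also have $K^1U_{k-1}\sqsubseteq U_{k-1}$ and $K^0U_{k-1}\sqsubseteq K^0U_k$. Using \eqref{eq:r}, we conclude that
\begin{align*}
R_{KU_k}(f)-R_{KU_{k-1}}(f)&\ge\tfrac12\big[r(k-\tfrac12)-r(k-1)\big]\gtrsim r(k+2)-r(k+1),\\
R_K(f)\ge R_{KU_k}(f)&\ge\tfrac12r(k-\tfrac12)\gtrsim r(k+2).
\end{align*}
These are the two claims.

\paragraph{Part (b), single-token channels.}
Put $\tau=\tau_{k+1}$ and $\beta=\beta_k$, so that $\tau\le\beta\le30\tau$. Let $\mathsf m(b)$ be the value of $M(f)$ for the uniform channel with resampling probability $b$. It is the minimum, over estimators, of a mean squared error that is affine in $b$. So $\mathsf m$ is concave. It is also nondecreasing with $\mathsf m(0)=0$, and hence subadditive.

The channel $K$ is a mixture of uniform channels with a random resampling probability $B$, and $1-\max_ap_a=B(1-1/S)$. So $\Pr(B>\tau)\ge1/2$. The channel $KU_k$ is the same mixture with $B+\beta-B\beta$ in place of $B$. Therefore
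\[
M_{KU_k}(f)\le\E\,\mathsf m(B)+\mathsf m(\beta)\le M_K(f)+30\,\mathsf m(\tau)\le61\,M_K(f).
\]

\paragraph{Part (b), general channels.}
Keep $\tau$ and $\beta$ as above. Writing the posterior variance as a sum over pairs gives
\[
M_K(f)=\sum_{a<b}w_{ab}(f_a-f_b)^2,\qquad
w_{ab}=S\int\frac{\mu_ap_a\,\mu_bp_b}{\sum_c\mu_cp_c}\,d\nu .
\]
The same formula holds for $KU_k$, with weights $w'_{ab}$ obtained by replacing $p$ by $p'=(1-\beta)p+\beta/S$ in the integrand. Label the tokens so that $\mu_1$ is largest. Neither form changes when a constant is added to $f$, so assume $f_1=0$. Then
\[
M_K(f)\ge\sum_{a\ne1}w_{a1}f_a^2,\qquad
M_{KU_k}(f)\le2\sum_{a\ne1}f_a^2\sum_{b\ne a}w'_{ab}.
\]
It suffices to show that $\sum_{b\ne a}w'_{ab}\le CSw_{a1}$ for each $a\ne1$.

For $x,y\ge0$, write $x\diamond y=xy/(x+y)$, with $0\diamond0=0$. This operation is nondecreasing in each argument and homogeneous of degree one. It satisfies $\frac12\min(x,y)\le x\diamond y\le\min(x,y)$ and $(x+x')\diamond y\le x\diamond y+x'$. Put
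\[
\Omega=S\int(\mu_ap_a)\diamond\big(\mu_1(1-p_a)\big)\,d\nu .
\]

First, $\sum_c\mu_cp_c\le\mu_ap_a+\mu_1(1-p_a)$. Use this bound in the denominator of $w_{a1}$. By exchangeability, the factor $p_1$ in the numerator may then be replaced by $p_b$ for any $b\ne a$. Summing over $b\ne a$ gives
\begin{equation}\label{eq:Om1}
\Omega\le(S-1)\,w_{a1}.
\end{equation}

Second, the set $\{1-\max_cp_c>\tau\}$ has $\nu$-measure at least $1/2$. On it, $1-p_a\ge\tau p_a$, so the integrand of $\Omega$ is at least $p_a\,(\mu_a\diamond\tau\mu_1)$. By \eqref{eq:ancillary},
\begin{equation}\label{eq:Om2}
\Omega\ge\tfrac14\min(\mu_a,\tau\mu_1).
\end{equation}

Third, $p'_a\le p_a+\beta/S$ and $1-p'_a\le1-p_a+\beta$. Hence
\[
\sum_{b\ne a}w'_{ab}=S\int(\mu_ap'_a)\diamond\Big(\sum_{b\ne a}\mu_bp'_b\Big)d\nu
\le\beta\mu_a+S\int(\mu_ap_a)\diamond\big(\mu_1(1-p_a+\beta)\big)\,d\nu .
\]
The term $\beta\mu_a$ is at most $30\min(\mu_a,\tau\mu_1)$. The region $\{1-p_a\ge\tau\}$ contributes at most $31\Omega$. The region $\{1-p_a<\tau\}$ has $\nu$-measure at most $1/S$, because these regions are disjoint for different $a$ and have equal measure. So it contributes at most $31\min(\mu_a,\tau\mu_1)$. By \eqref{eq:Om2} and \eqref{eq:Om1},
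\[
\sum_{b\ne a}w'_{ab}\le275\,\Omega\le275\,S\,w_{a1}.
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Let $s=S2^{-k-1}$. A channel that outputs an $s$-subset of $[S]$ and commutes with permutations is determined by its \emph{miss probability}, the chance that the set omits the input. For $\widetilde\Pi_{k+1}$, the set of tokens with the observed prefix is a sufficient statistic. So $\widetilde\Pi_{k+1}$ is equivalent to such a channel, with miss probability $\delta(1-2^{-k-1})\ge\delta/2$.

From the output $p$ of $K$, form the set of the $s$ tokens with the largest entries, breaking ties at random. Suppose that its miss probability were at most $\delta/2$. This channel would then be equivalent to $\Pi_{k+1}$ preceded by resampling with some probability $\delta'\le\delta$. By \eqref{eq:meet} we would have $\widetilde\Pi_{k+1}\sqsubseteq K$, contrary to the hypothesis. So the miss probability exceeds $\delta/2$.

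Now give the receiver, in addition to $p$, a variable $\vartheta$ that is uniform on $[0,p_\xi]$, as in slice sampling \citep{neal}. This can only decrease $M_K$. Given $\xi=a$, the pair $(p,\vartheta)$ has density $S\,\mathbf 1\{\vartheta\le p_a\}$ with respect to $\nu(dp)\,d\vartheta$. So the set $\mathsf S=\{a:p_a\ge\vartheta\}$ is a sufficient statistic. By symmetry, $|\mathsf S|$ is independent of $\xi$, and given its size, $\mathsf S$ is uniform among the sets that contain $\xi$. Whenever the top $s$ tokens omit $\xi$, the set $\mathsf S$ contains both those tokens and $\xi$. Hence $\Pr(|\mathsf S|\ge s+1)\ge\delta/2$.

Let $\mathsf m_j$ be the value of $M(f)$ when a uniform $j$-set containing $\xi$ is observed. It is nondecreasing in $j$, since one can add random tokens to the set. Thus $M_K(f)\ge\frac\delta2\,\mathsf m_{s+1}$, while $M_{\Pi_k}(f)=\mathsf m_{2s}$. For $j\ge2$,
\[
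\mathsf m_j=\frac{j-1}{S-1}\sum_{a<b}\mu_a\mu_b(f_a-f_b)^2\;\E\frac1{\mu(\mathsf S_{j,a,b})},
\]
where $\mathsf S_{j,a,b}$ is a uniform $j$-set containing $a$ and $b$. The expectation is nonincreasing in $j$. Therefore $\mathsf m_{2s}\le\frac{2s-1}s\,\mathsf m_{s+1}\le2\mathsf m_{s+1}$, and the lemma follows.\qed

\end{document}
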